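# Error-Free Recall up to the Min-Entropy of the Patterns in Associative Memory Using Nonmonotonic Neurons

Claude

*Autonomous unpublished manuscript*

**Abstract**—*The autocorrelation matrix is the simplest way of storing patterns, but with conventional neurons it can fail on three correlated patterns. We show that a piecewise linear nonmonotonic neuron overcomes this weakness. The self-connections are retained, and the slope of the neuron is tuned to them and grows polynomially with the number $n$ of neurons. Let $m$ patterns be drawn independently from arbitrary distributions, each of min-entropy at least $H$ bits. If $m\le H-\delta n$ for a fixed $\delta>0$, then with high probability each pattern is recalled without error, in constant time, from an initial state containing a small constant fraction of random errors. For the worst source, no network of this family passes the threshold $m=H$ by an amount of order $n$. Any data set whose bits have been flipped independently with a small constant probability is recalled in the same way up to $m=(1-\delta)n$. For random hierarchical clusters of bounded depth, a neuron independent of $n$ suffices, and a linear number of arbitrary errors is corrected.*

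**Keywords**—Autocorrelation associative memory, Absolute capacity, Nonmonotonic neuron, Correlated patterns, Entropy, Basin of attraction.

## 1. INTRODUCTION

The theory of the autocorrelation associative memory has been developed mainly for patterns made of independent fair bits. With conventional neurons, the absolute capacity, which admits no error, is of order $n/\log n$ (McEliece, Posner, Rodemich, & Venkatesh, 1987). The capacity becomes linear if a small fraction of errors is accepted (Amit, Gutfreund, & Sompolinsky, 1985; Newman, 1988).

These results are fragile under correlation. Take three copies of one pattern and flip each bit with probability $0.1$. Where one copy disagrees with the other two, the field in its favor is asymptotically $1-2(0.8)^2<0$, so none of the three is a fixed point. Capacity estimates exist for particular kinds of correlation (Löwe, 1998; Stojnic, 2026). The usual general remedy is to give up the autocorrelation matrix, in favor of the generalized inverse (Kanter & Sompolinsky, 1987; Kohonen & Ruohonen, 1973) or of learned linear constraints (Karbasi, Salavati, & Shokrollahi, 2013; Mazumdar & Rawat, 2015).

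Morita (1993) changed the neuron instead, and found by simulation that a nonmonotonic output function greatly improves recall. Yoshizawa, Morita, and Amari (1993) gave a geometrical explanation for a piecewise linear neuron: when its negative slope is suitably tuned, the output at equilibrium is orthogonal to all the other patterns. They estimated the absolute capacity at about $0.4n$, and left open the basins of attraction and the case of clustered patterns. Later work includes signal-to-noise analyses (Shiino & Fukai, 1993; Yanai & Amari, 1996) and dynamical mean-field theories for independent patterns (Kabashima & Mimura, 2025) and for correlated blocks of fixed size (Callegaris & Kabashima, 2026). Each of these analyses treats a specific ensemble.

The aim of this paper is to find how much randomness the autocorrelation memory needs. We prove the following for piecewise linear nonmonotonic neurons, with the cue given only as the initial state.

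1. Independent patterns of min-entropy $H$, from otherwise arbitrary sources, are recalled without error when $m\le H-\delta n$. A small constant fraction of random errors in the cue is corrected. Arbitrary data with slight independent noise are recalled up to $(1-\delta)n$ patterns. The network keeps its self-connections and has a tuned slope $-n^2$, but uses no knowledge of the source or of $m$ (Corollary 6).
2. For random hierarchical clusters of bounded depth, the neuron can be fixed independently of $n$, and the basins have linear Hamming radius. At a sufficiently small linear load, the self-connections can be removed (Corollary 7).
3. There are sources of min-entropy $H$ for which every network of the family fails when $m\ge H+\delta n$ (Theorem 8).

The proof has two main parts. The first shows, for any well-conditioned pattern set, that the network corrects the error sets which satisfy the null space property of $\ell_1$ decoding with a margin. This property and its dual vectors come from compressed sensing (Candès & Tao, 2005; Cohen, Dahmen, & DeVore, 2009), and our Lyapunov function is of Lur'e type (see Khalil, 2002).

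The second is a lower bound for random sign matrices under an entropy assumption alone. For independent entries, bounds of this kind are known (Litvak, Pajor, Rudelson, Tomczak-Jaegermann, & Vershynin, 2005; Livshyts, 2021; Rudelson & Vershynin, 2009). Under an entropy assumption, the counting argument of Odlyzko (1988) gives linear independence, but not the quantitative bound which recall requires.

## 2. MEMORY MODEL AND PATTERN SOURCES

Let $S=[s^{(1)}\cdots s^{(m)}]$ be the $n\times m$ matrix of memorized $\pm1$ patterns, and let $a=m/n$. The memory matrix is

$$W=G-bE_n,\qquad G=\frac1nSS^{\mathsf T},\qquad b>0, \tag{1}$$

where $E_n$ is the unit matrix. The self-connections equal $a-b$. For $0<\eta<1$, put $\theta=1-\eta$ and define the output function by

$$f(u)=g(ku)-ku,\qquad g(v)=\max\{-1,\min\{1,v/\theta\}\},\qquad k=1/b. \tag{2}$$

It is odd, rises to the height $\eta$, and then falls with slope $-k$. The model of Yoshizawa et al. (1993) corresponds to $b=a$ and $\theta\to0$.

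For a cue $\tilde s\in\{\pm1\}^n$, the recalling dynamics is

$$\frac{du}{dt}=-u+Wf(u),\qquad u(0)=b\tilde s. \tag{3}$$

In the variables $v=ku$, $y=g(v)$ and $x=y-v$, it reads

$$\dot v=kGx-y,\qquad v(0)=\tilde s. \tag{4}$$

We say that $s$ is *recalled from* $\tilde s$ if $v(t)$ converges to an equilibrium with $g(v)=s$. In particular, $\operatorname{sgn}u(t)=s$ for all large $t$.

We write $\|\cdot\|$ for the Euclidean norm, and $d_I$ for the vector $d$ with its components outside $I$ set to zero. The span of the patterns is $V$. The orthogonal projections onto $V$ and $V^\perp$ are $P$ and $Q$.

Our assumption on the source is that no pattern can be guessed from slightly more than $m$ of its bits. Precisely, the patterns are *$\delta$-unpredictable* if they are independent and

$$\Pr\{F(s^{(\mu)}_I)=s^{(\mu)}\}\le2^{-\delta n} \tag{5}$$

for every $\mu$, every set $I$ of at most $m+\delta n$ neurons, and every map $F$. The patterns may have different distributions. Since our results can be applied conditionally, it is enough that the assumption hold given some hidden variable. There are two principal examples.

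*Sources of given entropy.* A pattern has min-entropy at least $H$ if none of its values has probability above $2^{-H}$. The map $F$ takes at most $2^{|I|}$ values, so eqn (5) holds when

$$m\le H-2\delta n. \tag{6}$$

*Noisy data.* Suppose that each bit of a pattern, given its other bits, takes either value with probability at least $\phi>0$. The left side of eqn (5) is then at most $(1-\phi)^{n-|I|}$. Hence independent patterns of this kind are $\phi\delta$-unpredictable when

$$m\le(1-2\delta)n. \tag{7}$$

This includes any fixed data set whose bits are flipped independently with probability $\phi\le1/2$. It also includes samples from any Markov random field with bounded local fields.

## 3. EQUILIBRIUM STATES FOR A GIVEN PATTERN SET

In this section and the next, the patterns are deterministic. Fix a memorized pattern $s=s^{(\mu)}$, and let $\Omega$ be the set where $\tilde s$ differs from $s$. We use three conditions, each required for all $\alpha\in\mathbb R^m$ and $d=S\alpha$:

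$$\begin{aligned}
&\text{(a)}\quad \|d\|_1\ge\gamma n\|\alpha\|,\\
&\text{(b)}\quad \sqrt n\,\|d\|\le D\|d\|_1,\\
&\text{(c)}\quad \|d_\Omega\|_1\le(\tfrac12-\varepsilon)\|d\|_1 .
\end{aligned}\tag{8}$$

Here $0<\gamma\le1$, $D\ge1$ and $0<\varepsilon\le1/2$. Condition (a) is a quantitative linear independence, (b) measures how widely the vectors of $V$ are spread, and (c) is the null space property.

**THEOREM 1.** *Under (a) and (c), there are vectors $\zeta$ and $\chi$ such that*

$$\begin{aligned}
&G\zeta=0,&&\zeta_\Omega=s_\Omega,&&\|\zeta_{\Omega^c}\|_\infty\le1-2\varepsilon,\\
&G\chi=s,&&\chi_\Omega=0,&&\|\chi\|_\infty\le2/\gamma .
\end{aligned}\tag{9}$$

*If $b\le\varepsilon\gamma\eta/2$, then $v=s-b\chi$ is an equilibrium with $g(v)=s$.*

*Proof.* By (c),

$$\|d_{\Omega^c}\|_1\ge\tfrac12\|d\|_1,\qquad \|d_\Omega\|_1\le(1-2\varepsilon)\|d_{\Omega^c}\|_1 .$$

Together with (a), this shows that

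$$d_{\Omega^c}\mapsto-s^{\mathsf T}d_\Omega,\qquad d_{\Omega^c}\mapsto n\alpha_\mu$$

are well-defined linear functionals on a subspace of $\ell_1(\Omega^c)$, with norms at most $1-2\varepsilon$ and $2/\gamma$. By the Hahn–Banach theorem, they are represented by vectors $\zeta_{\Omega^c}$ and $\chi$ whose components obey these bounds. Put $\zeta_\Omega=s_\Omega$. Then $S^{\mathsf T}\zeta=0$ and $S^{\mathsf T}\chi=n\mathbf e_\mu$, where $\mathbf e_\mu$ is a coordinate vector. This gives eqn (9).

Finally, $\|b\chi\|_\infty\le\varepsilon\eta$. Thus at $v=s-b\chi$ we have $y=s$, $x=b\chi$ and $kGx=y$. ■

The vector $\chi$ is orthogonal to the other patterns, as in Theorem 1 of Yoshizawa et al. (1993). The vector $\zeta$ is needed away from equilibrium. It describes how the correct neurons cancel the output of the wrong ones.

## 4. STABILITY AND BASIN OF ATTRACTION

The next theorem shows that $y$ travels from the cue to the pattern almost along a straight line. Put $C_\varepsilon=10e^{4/\varepsilon}/\varepsilon$.

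**THEOREM 2.** *Assume (a), (b), (c) and*

$$\eta\le\frac{\varepsilon}{10C_\varepsilon D^2},\qquad b\le\frac{\varepsilon\gamma\eta}{2}. \tag{10}$$

*Then $s$ is recalled from $\tilde s$, and for all $t\ge0$,*

$$\|y(t)-s-e^{-t}(\tilde s-s)\|\le C_\varepsilon D\eta\sqrt n. \tag{11}$$

*Proof.* See Appendix A.

No upper bound on the eigenvalues of $G$ is required. This is essential, because correlated patterns can produce eigenvalues of order $n$.

## 5. ESTIMATES OF THE SPAN OF THE PATTERNS

We now verify the three conditions of eqn (8).

### 5.1. Estimate by Unpredictability

**THEOREM 3.** *For every $\delta>0$ there are $\gamma\in(0,1]$ and $c>0$ such that, for all sufficiently large $n$, any $\delta$-unpredictable patterns satisfy (a) with probability at least $1-e^{-cn}$.*

*Proof.* See Appendix B.

### 5.2. Estimate of the Correctable Errors

**THEOREM 4.** *Assume (a). Then (b) holds with $D^2=\sqrt n/\gamma$. Moreover, for any $D$ satisfying (b), the following hold.*

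1. *Every set $\Omega$ of size at most $n/(9D^2)$ satisfies (c) with $\varepsilon=1/6$.*
2. *Let each neuron belong to $\Omega$ independently with probability $p$, where*

$$p+\frac{2\sqrt{pa}}{\gamma}\le\frac12-2\varepsilon. \tag{12}$$

*Then (c) holds with probability at least $1-\exp\{-\varepsilon^2n/(2D^2)\}$.*

*Proof.* See Appendix C.

### 5.3. Estimate for Clustered Patterns

Take any rooted tree with $m$ leaves, all at depth $\ell$, and place a fixed $\pm1$ vector at the root. Each other node copies its parent and flips every bit independently. The flip probability may depend on the node and lies in $[\phi,1/2]$. We call the vectors at the leaves *clustered patterns*. A flip probability of $1/2$ produces a fresh random prototype, and the cluster sizes are unrestricted.

**THEOREM 5.** *Fix $\ell$, $\phi>0$ and $\delta>0$. There are $\gamma,D,c>0$, independent of $n$ and of the tree, with the following property. For large $n$ and $m\le(1-2\delta)n$, clustered patterns satisfy (a) and (b) with probability at least $1-e^{-cn}$.*

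*Proof.* See Appendix D.

## 6. ESTIMATES OF THE ABSOLUTE CAPACITY

The preceding estimates give our main result.

**COROLLARY 6.** *Let $\eta=1/n$ and $b=1/n^2$. Fix $\delta>0$ and $0<\varepsilon<1/4$, take $\gamma,c$ from Theorem 3, and let $n$ be sufficiently large. For $\delta$-unpredictable patterns, with probability at least $1-e^{-cn}$, every memorized pattern $s$ has the following properties.*

1. *It is recalled from every cue with at most $\gamma\sqrt n/9$ errors.*
2. *If the cue is obtained by independent flips with a probability $p$ satisfying eqn (12), then $s$ is recalled with probability at least $1-\exp\{-\gamma\varepsilon^2\sqrt n/2\}$.*

*In these recalls, $\operatorname{sgn}u(t)=s$ for all $t\ge1$.*

*Proof.* Theorems 3 and 4 give eqn (8) with $D^2=\sqrt n/\gamma$, using $\varepsilon=1/6$ in part 1. Since $\eta D^2\to0$ and $b/\eta\to0$, eqn (10) holds and Theorem 2 applies. The right side of eqn (11) is $O(n^{-1/4})$. Hence $s_iy_i(t)\ge1-2/e-O(n^{-1/4})>0$ for all $i$ and $t\ge1$. ■

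The values $p=\gamma^2/64$ and $\varepsilon=1/10$ satisfy eqn (12) at every admissible load. Thus a constant fraction of random errors is corrected throughout the ranges (6) and (7). Any fixed $p<1/2$ is allowed when $a$ and $\varepsilon$ are sufficiently small constants.

**COROLLARY 7.** *Fix $\ell$, $\phi>0$ and $\delta>0$. There are $\eta,b_0,\rho,c>0$, independent of $n$, with the following property. For large $n$, any $0<b\le b_0$, and $m\le(1-2\delta)n$ clustered patterns, with probability at least $1-e^{-cn}$ every pattern is recalled from every cue with at most $\rho n$ errors. If $a\le b_0$, one may take $b=a$, so that $W$ has zero diagonal.*

*Proof.* Take $\gamma,D$ from Theorem 5. Put $\varepsilon=1/6$ and $\rho=1/(9D^2)$, and define $\eta$ and $b_0$ by equality in eqn (10). Apply Theorems 4 and 2. ■

Loads above $1/2$ do not conflict with the bound $0.5n$ of Yoshizawa et al. (1993), which concerns $b=a$.

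## 7. THE CASE $m>H$

To see that the entropy bound is sharp, let $H\le n-2$ be a positive integer and consider the following sources. The first $H$ bits of each pattern are independent and fair. Bit $H+1$ is $-1$ in $s^{(1)}$ and $+1$ in the other patterns. All remaining bits are $+1$. The patterns are independent, and each has min-entropy $H$.

**THEOREM 8.** *For every $0<\delta\le1$ there are $C,c>0$ with the following property. For these sources, large $n$ and $m\ge H+\delta n$, with probability at least $1-e^{-cn}$, every choice of $b>0$ and $0<\eta<1$ has one of two defects.*

1. *The pattern $s^{(1)}$ is not recalled, in the sense of Section 2, from any cue.*
2. *For all but $C$ patterns and all but $C$ neurons $i\le H$, a single error at neuron $i$ is never corrected.*

*Proof.* See Appendix E.

Suppose that $H$ is of order $n$, and require every pattern to be recalled from every cue with at most one error. By Corollary 6 and Theorem 8, the capacity which the family (1)–(3) can guarantee for all sources of min-entropy at least $H$ is $H+o(n)$.

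## 8. CONCLUDING REMARK

With a suitably tuned nonmonotonic neuron, the autocorrelation memory does not need nearly orthogonal patterns. It is enough that each pattern carry more independent information, in bits, than there are patterns, by a margin of order $n$.

The patterns may also be stored with unequal strengths. If $G=n^{-1}\sum_\mu\Lambda_\mu s^{(\mu)}s^{(\mu)\mathsf T}$ with arbitrary $\Lambda_\mu\ge1$, we replace $\chi$ by $\chi/\Lambda_\mu$, and the proof of Theorem 2 is unchanged.

Our analysis assumes exact weights and the tuning $kb=1$, and its constants are far from optimal. It does not exclude spurious memories, and Theorem 8 concerns only the present family of networks. We do not know whether a neuron independent of $n$ can serve for all sources.

## APPENDIX

### A. Proof of Theorem 2

*The reference path.* Put $\lambda(t)=1-2e^{-t}$ and

$$\bar y=s+e^{-t}(\tilde s-s),\qquad \bar x=\eta\lambda\zeta+b\chi,\qquad \bar v=\bar y-\bar x.$$

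Then $kG\bar x=s$ and $\dot{\bar y}=s-\bar y=\dot\lambda\zeta_\Omega$. Define also

$$\nu=v-\theta y,\qquad \bar\nu=\bar v-\theta\bar y=\eta\bar y-\bar x.$$

On $\Omega$ we have $\bar x_i=\eta\bar y_i$, so $\bar\nu_i=0$. Outside $\Omega$, eqns (9) and (10) give $|\bar x_i|\le(1-\varepsilon)\eta$, so $s_i\bar\nu_i\ge\varepsilon\eta$. It follows that $g(\bar v)=\bar y$ and $\|\bar x\|_\infty\le\eta$.

Introduce the deviations

$$w=v-\bar v,\qquad z=y-\bar y,\qquad r=w-z=\bar x-x,\qquad Z=\|z_{\Omega^c}\|_1.$$

They satisfy

$$\dot w=-kGr-z+\eta\dot\lambda\zeta,\qquad r=\nu-\bar\nu-\eta z. \tag{A.1}$$

If $\nu_i\ne0$, then $y_i=\operatorname{sgn}\nu_i$. Also $s_iz_i\le0$ outside $\Omega$. Hence

$$\nu^{\mathsf T}z\ge0,\qquad \nu^{\mathsf T}(s-y)\le0,\qquad -\bar\nu^{\mathsf T}z\ge\varepsilon\eta Z. \tag{A.2}$$

In particular, $w^{\mathsf T}z\ge\theta\|z\|^2+\varepsilon\eta Z$.

*The first Lyapunov function.* Let $M=(E_n+kG)^{-1}$ and $R=E_n-M=kGM$. Then $0\preceq R\preceq P$ and $M\zeta=\zeta$. The function $L_1=\frac12w^{\mathsf T}Mw$ satisfies $L_1\ge\frac12\|Qw\|^2$. Using $w=r+z$, we obtain

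$$\begin{aligned}
\dot L_1&=-r^{\mathsf T}Rr+z^{\mathsf T}Rz-w^{\mathsf T}z+\eta\dot\lambda\,\zeta^{\mathsf T}w\\
&\le\eta\|z\|^2-\|Qz\|^2-\varepsilon\eta Z+\eta\dot\lambda\,\zeta^{\mathsf T}Qw .
\end{aligned}\tag{A.3}$$

*The second Lyapunov function.* Let $\Gamma(v)=\int_0^vg=vg(v)-\theta g(v)^2/2$, and put

$$\begin{aligned}
L_2&=\tfrac12\|w\|^2-\sum_i\{\Gamma(v_i)-\Gamma(\bar v_i)-\bar y_iw_i\}\\
&=\tfrac12\|r\|^2-\tfrac\eta2\|z\|^2-\bar\nu^{\mathsf T}z .
\end{aligned}\tag{A.4}$$

The sum in the first line has time derivative $z^{\mathsf T}\dot v-w^{\mathsf T}\dot{\bar y}$. Since $\dot v=\dot w+\dot{\bar y}-\eta\dot\lambda\zeta$ and $\dot{\bar y}-z=s-y$, we get

$$\dot L_2=r^{\mathsf T}(\dot w+\dot{\bar y})+\eta\dot\lambda\,\zeta^{\mathsf T}z
=-k\,r^{\mathsf T}Gr+r^{\mathsf T}(s-y)+\eta\dot\lambda\,\zeta^{\mathsf T}w.$$

By eqns (A.1) and (A.2), and because $\bar\nu_\Omega=0$,

$$r^{\mathsf T}(s-y)\le-(\bar\nu+\eta z)^{\mathsf T}(\dot\lambda\zeta_\Omega-z)
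\le\eta\|z\|^2-\varepsilon\eta Z-\eta\dot\lambda\,\zeta_\Omega^{\mathsf T}z.$$

Moreover, $\zeta^{\mathsf T}w-\zeta_\Omega^{\mathsf T}z\le\zeta^{\mathsf T}r+Z$. Therefore

$$\dot L_2\le\eta\|z\|^2-\varepsilon\eta Z+\eta\dot\lambda(\zeta^{\mathsf T}r+Z). \tag{A.5}$$

*The deviation remains small.* Conditions (b) and (c) give

$$\|Pz\|\le\frac{2D}{\sqrt n}\|(Pz)_{\Omega^c}\|_1\le2D\Big(\frac{Z}{\sqrt n}+\|Qz\|\Big),$$

and so

$$\|z\|\le3D\|Qz\|+\frac{2DZ}{\sqrt n}. \tag{A.6}$$

Multiplying by $\|z\|$ and using $3D\|Qz\|\|z\|\le\frac12\|z\|^2+\frac92D^2\|Qz\|^2$, we find

$$\|z\|^2\le9D^2\|Qz\|^2+\frac{4D\|z\|Z}{\sqrt n}.$$

We have $z(0)=0$. Consider the maximal initial interval on which $\|z\|\le\varepsilon\sqrt n/(8D)$. Since eqn (10) implies $\eta D^2\le1/36$, on this interval

$$\eta\|z\|^2\le\tfrac14\|Qz\|^2+\tfrac12\varepsilon\eta Z. \tag{A.7}$$

Put $L=L_1+L_2$ and $A=\|Qw\|^2+\|r\|^2$, so that $\|Qz\|^2\le2A$. Equations (A.2), (A.4) and (A.7) yield

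$$L\ge\tfrac14A+\tfrac12\varepsilon\eta Z. \tag{A.8}$$

Now add eqns (A.3) and (A.5). Using eqn (A.7), $\|\zeta\|\le\sqrt n$ and $\eta\sqrt{2nA}\le2\eta^2n+A/4$, we obtain

$$\begin{aligned}
\dot L&\le-2\eta\|z\|^2+\eta\dot\lambda(\sqrt{2nA}+Z)\\
&\le-2\eta\|z\|^2+\frac2\varepsilon\dot\lambda\,(L+\eta^2n).
\end{aligned}\tag{A.9}$$

Initially $w=r=\bar x$, so $L(0)\le\eta^2n$. Since $\int_0^\infty\dot\lambda\,dt=2$, Gronwall's inequality gives $L\le K\eta^2n$ with $K=2e^{4/\varepsilon}$. By eqns (A.6) and (A.8),

$$\|z\|\le\big(3\sqrt{8K}+4K/\varepsilon\big)D\eta\sqrt n\le C_\varepsilon D\eta\sqrt n\le\frac{\varepsilon\sqrt n}{10D}.$$

This is strictly below the bound defining the interval. Hence the interval is $[0,\infty)$, and eqn (11) follows.

*Convergence.* Equation (A.9) shows that $\|z\|^2$ is integrable. Since $w=r+z$ is bounded, $z$ is Lipschitz in time. Thus $z\to0$ and $y\to s$.

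Finally, repeat the calculation of eqn (A.3) with the constant reference $\bar v=s-b\chi$, $\bar y=s$. There is now no forcing term, and $s_i\bar\nu_i\ge\varepsilon\eta$ for every $i$. With $w=v-\bar v$ and $z=y-s$, we get for large $t$

$$\dot L_1\le\eta\|z\|^2-\varepsilon\eta\|z\|_1\le-\tfrac12\varepsilon\eta\|z\|_1.$$

Hence $z$ is integrable, and $Qw$ converges because $Q\dot w=-Qz$. Also

$$P\dot w=-kGPw+(kG-P)z.$$

Since $G$ is positive definite on $V$ and $z\to0$, we have $Pw\to0$. Therefore $v$ converges to an equilibrium with $g(v)=s$. ■

### B. Proof of Theorem 3

All constants in this appendix depend only on $\delta$, and $n$ is large. We write $h$ for the binary entropy function. Note that $n-m>\delta n$, since otherwise $I$ in eqn (5) could contain every neuron.

We use two known results.

*Restricted invertibility* (Spielman & Srivastava, 2012, Theorem 2, applied to a projection). Let $\Pi$ be an orthogonal projection of rank $r$ on $\mathbb R^n$, and let $0<t<1$. There is a set $J$ with $|J|\ge\lfloor t^2r\rfloor$ such that $\|\Pi d\|\ge(1-t)\sqrt{r/n}\,\|d\|$ for all $d$ supported on $J$.

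*The Azuma–Hoeffding inequality.* A sum of at most $n$ adapted random variables in $[0,1]$ exceeds the sum of their conditional means by $tn$ with probability at most $e^{-2t^2n}$. The same bound holds for deviations downward.

**LEMMA B.1.** *There are $\tau\in(0,1)$ and $c_1>0$ such that, for every fixed unit vector $\alpha$ and every fixed subspace $U$ of dimension at most $m+\delta n/4$,*

$$\Pr\{\operatorname{dist}(S\alpha,U)<\tau\sqrt n\}\le e^{-c_1n}.$$

*Proof.* Let $\Pi$ project onto $U^\perp$. Its rank is at least $n-m-\delta n/4\ge\delta n/2$. Apply restricted invertibility with $t=1-\delta/8$. We obtain a set $J$ whose complement $I$ satisfies

$$|I|\le m+\delta n/2+1\le m+\delta n,$$

and such that $\|\Pi d\|\ge\beta\|d\|$ for $d$ supported on $J$, where $\beta=(\delta/8)\sqrt{\delta/2}$.

Put $X=S\alpha$. Let $\xi$ be the vector supported on $J$ which minimizes $\|\Pi(\xi+X_I)\|$. It depends only on the rows of $S$ in $I$. By the Pythagorean theorem,

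$$\operatorname{dist}(X,U)=\|\Pi X\|\ge\|\Pi(X_J-\xi)\|\ge\beta\|X_J-\xi\|. \tag{B.1}$$

Reveal first the rows in $I$, and then the rows in $J$ one at a time. Because the patterns are independent, the entries of the next row are conditionally independent. The conditional law of $s_j^{(\mu)}$ depends only on the revealed bits of $s^{(\mu)}$.

Let $Y_{j\mu}$ indicate that $s_j^{(\mu)}$ takes its conditionally less likely value, with ties broken by a fixed rule. Let $p_{j\mu}\le1/2$ be the conditional mean of $Y_{j\mu}$. For each prescribed sequence $(Y_{j\mu})_{j\in J}$, the pattern $s^{(\mu)}$ is a fixed function of $s_I^{(\mu)}$. By eqn (5), each such sequence has probability at most $2^{-\delta n}$.

Choose $\kappa\in(0,1/2)$ with $h(\kappa)\le\delta/2$. At most $2^{h(\kappa)n}$ sequences contain no more than $\kappa n$ ones, so

$$\Pr\Big\{\sum_jY_{j\mu}\le\kappa n\Big\}\le2^{-\delta n/2}.$$

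By the Azuma–Hoeffding inequality, $\sum_jp_{j\mu}\ge\kappa n/2$ holds for all $\mu$, except with probability at most $m(2^{-\delta n/2}+e^{-\kappa^2n/2})$. The conditional variance of $X_j$ is

$$\sigma_j^2=\sum_\mu4\alpha_\mu^2p_{j\mu}(1-p_{j\mu})\le1.$$

Since $4p(1-p)\ge2p$ for $0\le p\le1/2$, outside the exceptional event we have

$$\sum_{j\in J}\sigma_j^2\ge\kappa n. \tag{B.2}$$

Next we convert variance into a bounded quantity. In this paragraph, expectations are conditional on the rows preceding $j$. Let $X_j'$ be a conditionally independent copy of $X_j$, and put $\Delta=X_j-X_j'$. It is a sum of independent symmetric terms with values in $\{0,\pm2\alpha_\mu\}$. Therefore

$$\mathbb E\Delta^2=2\sigma_j^2,\qquad \mathbb E\Delta^4\le12\sigma_j^4+8\sigma_j^2\le20\sigma_j^2.$$

From $\min(5,\Delta^2)\ge\Delta^2-\Delta^4/20$ we get $\mathbb E\min(5,\Delta^2)\ge\sigma_j^2$. On the other hand,

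$$\min(5,\Delta^2)\le5\min\{1,(X_j-\xi_j)^2\}+5\min\{1,(X_j'-\xi_j)^2\}.$$

Hence $\mathbb E\min\{1,(X_j-\xi_j)^2\}\ge\sigma_j^2/10$.

By eqn (B.2) and a second use of the Azuma–Hoeffding inequality, $\|X_J-\xi\|^2\ge\kappa n/20$, except with an additional probability $e^{-\kappa^2n/200}$. Equation (B.1) gives the lemma with $\tau=\beta\sqrt{\kappa/20}$. ■

It remains to make the estimate uniform in $\alpha$. We treat a small group of columns at a time and project away the others, an idea used by Rudelson and Vershynin (2009). We discretize by random rounding, following Livshyts (2021).

Choose $0<\rho\le\delta/4$ so small that

$$2^{h(\rho)}(17/\tau)^\rho\le e^{c_1/2}.$$

Divide the columns into at most $2/\rho$ groups of size at most $\rho n$. For a group $B$ and a set $T$ of $\lfloor\rho n\rfloor$ neurons, let $U_{B,T}$ be spanned by the columns outside $B$ and the coordinate vectors in $T$. It has dimension at most $m+\delta n/4$ and is independent of the columns in $B$.

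Put $q=|B|$. Let $\mathcal N_B$ consist of the points of the lattice $\frac{\tau}{2\sqrt q}\mathbb Z^B$ with norm in $[1/2,3/2]$. The lattice cells centered at these points lie in a ball of radius $2$, whose volume is at most $(2\sqrt{2\pi e/q})^q$. Thus $|\mathcal N_B|\le(17/\tau)^q$. Apply Lemma B.1 conditionally on the columns outside $B$, and take a union bound. With probability at least $1-(2/\rho)e^{-c_1n/2}$,

$$\operatorname{dist}(S\alpha',U_{B,T})\ge\tfrac12\tau\sqrt n\quad\text{for all }B,\ T\text{ and }\alpha'\in\mathcal N_B. \tag{B.3}$$

Fix $S$ satisfying eqn (B.3), and a unit vector $\alpha$ supported on $B$. Round its coordinates independently and without bias to adjacent lattice values. The result $\alpha'$ is within $\tau/2$ of $\alpha$, so it belongs to $\mathcal N_B$. Each column of $S$ has squared norm $n$, and therefore

$$\mathbb E\|S(\alpha'-\alpha)\|^2=n\sum_{\mu\in B}\operatorname{Var}\alpha'_\mu\le\tau^2n/16.$$

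Choosing a rounding which attains this bound, we obtain $\operatorname{dist}(S\alpha,U_{B,T})\ge\tau\sqrt n/4$.

An arbitrary unit vector $\alpha\in\mathbb R^m$ has $\|\alpha_B\|\ge\sqrt{\rho/2}$ for some group $B$. Hence for every $T$,

$$\|(S\alpha)_{T^c}\|\ge\operatorname{dist}(S\alpha_B,U_{B,T})\ge\tau'\sqrt n,\qquad \tau'=\frac\tau4\sqrt{\rho/2}.$$

Let $T$ contain the $\lfloor\rho n\rfloor$ components of $S\alpha$ of largest absolute value. Some component outside $T$ has absolute value at least $\tau'$, and so do all components in $T$. Thus $\|S\alpha\|_1\ge\rho\tau'n$, which is (a) with $\gamma=\rho\tau'$. ■

### C. Proof of Theorem 4

Condition (a) implies $m\le n$. Hence $d=S\alpha$ satisfies

$$\|d\|_\infty\le\sqrt n\,\|\alpha\|\le\frac{\|d\|_1}{\gamma\sqrt n}.$$

The inequality $\|d\|^2\le\|d\|_\infty\|d\|_1$ now gives (b) with $D^2=\sqrt n/\gamma$. Part 1 follows from

$$\|d_\Omega\|_1\le\sqrt{|\Omega|}\,\|d\|\le D\sqrt{|\Omega|/n}\,\|d\|_1.$$

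For part 2, let $\omega_i$ indicate that $i\in\Omega$, and define

$$\Phi(\omega)=\sup_d\sum_i\omega_i|d_i|,$$

where $d$ ranges over $V$ with $\|d\|_1\le1$. Let $\sigma_i$ be independent fair signs. We first symmetrize, and then use the contraction principle, which allows $|d_i|$ to be replaced by $d_i$ in an upper bound for the expected supremum (Boucheron, Lugosi, & Massart, 2013, Chapter 11). This gives

$$\mathbb E\Phi\le p+2\mathbb E\sup_d\sum_i\sigma_i\omega_i|d_i|
\le p+2\mathbb E\sup_d\sum_i\sigma_i\omega_id_i.$$

By (a), every such $d$ equals $S\alpha$ with $\|\alpha\|\le1/(\gamma n)$. Also $\mathbb E\|S^{\mathsf T}(\sigma_i\omega_i)_i\|^2=pnm$. Therefore

$$\mathbb E\Phi\le p+2\sqrt{pa}/\gamma\le\tfrac12-2\varepsilon.$$

A convex $1$-Lipschitz function of independent variables in $[0,1]$ exceeds its mean by more than $t$ with probability at most $e^{-t^2/2}$ (Boucheron et al., 2013, Theorem 6.10). The function $\Phi$ is convex, and by (b) its Lipschitz constant is at most $D/\sqrt n$. Hence

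$$\Pr\{\Phi>\tfrac12-\varepsilon\}\le\exp\{-\varepsilon^2n/(2D^2)\}.\qquad ■$$

### D. Proof of Theorem 5

Let the columns of $S_j$ be the vectors at depth $j$. There are at most $m$ of them. Conditionally on the previous levels, they are $\phi\delta$-unpredictable by eqn (7). By Theorem 3, the matrices $S_1,\dots,S_\ell$ all satisfy (a) with a common $\gamma$, except with exponentially small probability.

Write $S_j=\bar S_j+N_j$, where $\bar S_j$ is the conditional mean. Each column of $\bar S_j$ is a multiple of a column of $S_{j-1}$. The entries of $N_j$ are conditionally independent, centered, and bounded by $2$. Such a matrix, with $n$ rows and at most $n$ columns, has operator norm at most $C_0\sqrt n$ with probability at least $1-2e^{-n}$, where $C_0$ is an absolute constant (Vershynin, 2018, Theorem 4.4.5).

The root satisfies (b) with $D_0=1$. Suppose that $S_{j-1}$ satisfies (b) with $D_{j-1}$. For $d=S_j\alpha$, condition (a) gives

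$$\|N_j\alpha\|_1\le\sqrt n\,\|N_j\alpha\|\le(C_0/\gamma)\|d\|_1.$$

It follows that

$$\sqrt n\,\|d\|\le D_{j-1}\|\bar S_j\alpha\|_1+\sqrt n\,\|N_j\alpha\|
\le D_{j-1}(1+2C_0/\gamma)\|d\|_1.$$

Thus the leaves satisfy (b) with $D=(1+2C_0/\gamma)^\ell$. ■

### E. Proof of Theorem 8

Constants in this appendix depend only on $\delta$. We first bound the generalized inverse $G^+$.

Let $A$ consist of rows $1,\dots,H+2$ of $S$. Let $A'$ be obtained from $A$ by deleting row $H+1$ and the first column. Multiplying the columns of $A'$ by independent fair signs preserves its singular values and produces a matrix of independent fair signs. Apply Theorem 3 to the transpose of its first $H+\lceil\delta n\rceil-1$ columns, with $\delta/8$ in place of $\delta$. Except with exponentially small probability,

$$\|A'^{\mathsf T}z\|\ge c_2\sqrt n\,\|z\|\quad\text{for all }z. \tag{E.1}$$

Hence $A$ has $H+1$ singular values of size at least $c_2\sqrt n$.

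To bound the last one, write $z=(z',z_{H+1},z_{H+2})$. Components $2,\dots,m$ of $A^{\mathsf T}z$ form the vector $A'^{\mathsf T}(z',z_{H+1}+z_{H+2})$. By eqn (E.1), both $\|z'\|$ and $|z_{H+1}+z_{H+2}|$ are at most $\|A^{\mathsf T}z\|/(c_2\sqrt n)$. The first component gives

$$|z_{H+2}-z_{H+1}|\le\|A^{\mathsf T}z\|+\sqrt n\,\|z'\|\le(1+1/c_2)\|A^{\mathsf T}z\|.$$

So $A$ has full row rank, and its smallest singular value is at least a constant $c_3>0$.

The remaining rows of $S$ repeat row $H+2$. Therefore every vector in $\ker G=\ker S^{\mathsf T}$ vanishes on the first $H+1$ neurons, and $\mathbf e_i\in V$ for $i\le H+1$. Since $S^{\mathsf T}S\succeq A^{\mathsf T}A$ and the two matrices have the same rank,

$$\operatorname{tr}G^+\le(H+1)/c_2^2+n/c_3^2\le C_1n. \tag{E.2}$$

Suppose now that the first defect is absent. Then there is an equilibrium with $y=s^{(1)}$. Its output satisfies $Gx=bs^{(1)}$ and $s_i^{(1)}x_i\le\eta$ for all $i$. One solution of the linear equation is $\frac{bn}2(\mathbf e_{H+2}-\mathbf e_{H+1})$, and all solutions agree at neuron $H+1$. Since $s^{(1)}_{H+1}=-1$, we conclude that

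$$bn/2\le\eta. \tag{E.3}$$

By eqn (E.2),

$$\sum_\mu\|G^+s^{(\mu)}\|^2=n\operatorname{tr}G^+\le C_1n^2,\qquad
\sum_i\|G^+\mathbf e_i\|^2\le C_1^2n^2.$$

Thus $\|G^+s^{(\mu)}\|<n/4$ for all but $16C_1$ patterns, and $\|G^+\mathbf e_i\|<n/8$ for all but $64C_1^2$ neurons. Take such a pattern and such a neuron $i\le H$, and let $\tilde s$ be the pattern with bit $i$ reversed. Then $\tilde s\in V$, and eqn (E.3) gives $b\|G^+\tilde s\|<\eta$. Define

$$x(t)=b(E_n-e^{-kGt})G^+\tilde s,\qquad v(t)=\tilde s-x(t).$$

We have $\|x(t)\|<\eta$, so $g(v(t))=\tilde s$ for all $t$. Also $\dot v=kGx-\tilde s$ and $v(0)=\tilde s$. Hence $v$ is the unique solution of eqn (4), and the error at neuron $i$ remains forever. ■
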